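\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\leb}{\mathsf{m}}
\newcommand{\cals}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Estimating functional time series without invertibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known consistency theorems for the operators of a functional linear process require the coefficients of the inverse filter to be summable. This paper determines how far that requirement can be relaxed. One explicit estimator is shown to be strongly consistent when the inverse coefficients grow like the square root of the lag and, for compact operators, like any power of the lag. Moving average unit roots of any multiplicity are thereby admitted. Two moments suffice, and nothing is assumed about the decay or spacing of eigenvalues. For compact operators the limits are found exactly. Under growth of order $\exp\{O(b(\log\ell))\}$, a consistent estimator exists if and only if $\int^\infty ds/b(s)=\infty$. For minimum phase filters decaying like $\exp(-c\ell^\tau)$, one exists if and only if $\tau\ge 1/2$. The negative statements hold for identified Gaussian models with rank-one operators and have no finite-dimensional counterpart.
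\end{abstract}

\section{Introduction}

Curves recorded one after another are commonly modeled as a stationary sequence in a Hilbert space; see Bosq \cite{bosq} and Horv\'ath and Kokoszka \cite{hk}. The basic model is the linear process $X_j=\sum_{\ell\ge0}\psi_\ell\eps_{j-\ell}$, and a basic task is to recover its operators. For autoregressions much is known. H\"ormann and Kidzi\'nski \cite{hkid} proved consistency under weak assumptions, Caponera and Panaretos \cite{cp} derived convergence rates, and Mas and Roche \cite{mr} obtained minimax prediction bounds. Moving average terms are harder because the innovations are not observed. Building on Klepsch and Kl\"uppelberg \cite{kk}, Aue and Klepsch \cite{ak} gave a general consistency theorem for the $\psi_\ell$ and for the operators in the inverted representation $X_j=\sum_{\ell\ge1}\pi_\ell X_{j-\ell}+\eps_j$. The closest later contributions are by Kuenzer \cite{kuenzer}, who established consistency of a two-step method for functional ARMA models, and by K\"uhnert et al.\ \cite{kra}, who obtained explicit rates for general invertible processes under regularity conditions on the operators.

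As far as the author is aware, all of this theory rests on invertibility, that is, on $\sum_\ell\|\pi_\ell\|<\infty$. The condition fails for a series that has been differenced once too often, even if only along one direction of the function space. In finite dimensions it is not needed for consistency, since long autoregressions still recover the innovations; see Poskitt \cite{poskitt} for the univariate case. In function spaces the covariance operator of the recovered innovations has yet to be inverted. This amplifies an approximation error which, without invertibility, may vanish arbitrarily slowly.

The first main result, Theorem \ref{th:main}, extends the consistency theorem of \cite{ak} to inverse filters that grow. It uses a different estimator, and it also dispenses with fourth moments and spectral conditions and gives almost sure convergence. The second main result, Theorem \ref{th:limits}, identifies for compact operators the exact point at which consistent estimation by any method ceases to be possible. Every polynomial growth rate of $\|\pi_\ell\|$ is admissible, whereas $\exp\{(\log\ell)^{1+\delta}\}$ is not for any $\delta>0$.

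Several ideas are borrowed. Regression on the residuals of a long autoregression goes back to Durbin \cite{durbin}. Scalar multiples of operator functions are taken from Sz.-Nagy and Foia\c{s} \cite{nf}. That smoothness and growth restrictions can rule out singular inner factors is classical, and both thresholds found here have counterparts in that theory; see Carleson \cite{carleson}, Shapiro \cite{shapiro} and Berman et al.\ \cite{bbc}. The negative results combine the topological view of consistency in Le Cam and Schwartz \cite{ls} with the observation of Bakushinskii \cite{bak} that regularization needs a known error level.

Section \ref{sec:set} fixes the model. The estimator and its consistency are presented in Section \ref{sec:meth}, and the limits of estimation in Section \ref{sec:lim}. Section \ref{sec:con} contains closing remarks, and all proofs are collected in Section \ref{sec:proofs}.

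\section{Setting}\label{sec:set}

Let $H$ be a real, separable, infinite-dimensional Hilbert space, such as $L^2[0,1]$. The operator norm is written $\|\cdot\|$, the Hilbert--Schmidt norm $\|\cdot\|_\cals$, and $x\otimes y=\langle x,\cdot\rangle y$. The open unit disc is $\D$ and the unit circle $\T$. Power series with operator coefficients act on the complexification of $H$. The observations $X_1,\dots,X_n$ come from
\begin{equation}\label{model}
X_j=\sum_{\ell=0}^\infty\psi_\ell\eps_{j-\ell},\qquad j\in\Z,
\end{equation}
abbreviated $X=\Psi*\eps$ with $\Psi(z)=\sum_\ell\psi_\ell z^\ell$.

\begin{assumption}\label{ass}
(i) The $\eps_j$ are independent, identically distributed and centered, $\sigma^2=\E\|\eps_0\|^2<\infty$, and $C=\E[\eps_0\otimes\eps_0]$ is injective. (ii) The $\psi_\ell$ are bounded operators with $\psi_0=I$ and $\sum_\ell\ell\|\psi_\ell\|<\infty$.
\end{assumption}

Injectivity cannot be avoided, as the action of $\psi_\ell$ on $\ker C$ does not affect the data. Part (ii) is the summability condition of \cite{ak}, and a series satisfying it is called a \emph{filter}. Every filter has a formal inverse $I-\sum_{\ell\ge1}\pi_\ell z^\ell$, given by
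\begin{equation}\label{rec}
\pi_i=\psi_i-\sum_{j=1}^{i-1}\pi_j\psi_{i-j},\qquad i\in\N.
\end{equation}
The filter is \emph{invertible} if $\sum_\ell\|\pi_\ell\|<\infty$. Since $C$ has dense range, this agrees with the usual notion of invertibility of \eqref{model}.

A much weaker requirement is that the $\eps_j$ be the one-step linear prediction errors. The representation \eqref{model} is called \emph{fundamental} if $\{\langle X_j,y\rangle\colon j\le0,\,y\in H\}$ and $\{\langle\eps_j,y\rangle\colon j\le0,\,y\in H\}$ have the same closed linear span in $L^2$. In that case the law of $X$ determines $\psi_i$ through $\E[\eps_0\otimes X_i]=\psi_iC$. Define the nonincreasing sequence
\begin{equation}\label{rho}
\rho(k)=\inf\bigg\{\E\Big\|X_0-\sum_{\ell=1}^k\beta_\ell X_{-\ell}-\eps_0\Big\|^2\colon\ \sum_{\ell=1}^k\|\beta_\ell\|^2\le k\bigg\}.
\end{equation}
By approximating finitely many coordinates of $X_0-\eps_0$ at a time, one sees that \eqref{model} is fundamental if and only if $\rho(k)\to0$.

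\section{Estimation methodology}\label{sec:meth}

\subsection{Recovering the innovations}

The estimator consists of two ridge regressions with separate penalties.

\begin{algo}\label{alg}
Let $k=k_n=\lfloor n^{1/4}\rfloor$ and $Z_j=(X_{j-1},\dots,X_{j-k})\in H^k$, and let $\gamma_n>0$.
\begin{enumerate}
\item[(1)] Compute the residuals $\hat\eps_j=X_j-\hat BZ_j$ for $k<j\le n$, where
\[
\hat B=\Big(\frac1n\sum_{j=k+1}^nZ_j\otimes X_j\Big)\Big(\frac1n\sum_{j=k+1}^nZ_j\otimes Z_j+n^{-1/2}I\Big)^{-1}.
\]
\item[(2)] For $i\in\N$, set $\hat\psi_i=\hat D_i(\hat V_i+\gamma_nI)^{-1}$, where
\[
\hat D_i=\frac1n\sum_{j=k+1}^{n-i}\hat\eps_j\otimes X_{j+i},\qquad
\hat V_i=\frac1n\sum_{j=k+1}^{n-i}\hat\eps_j\otimes\hat\eps_j.
\]
\item[(3)] Obtain $\hat\pi_i$ from $\hat\psi_1,\dots,\hat\psi_i$ by the recursion \eqref{rec}.
\end{enumerate}
\end{algo}

\begin{theorem}\label{th:basic}
Let Assumption \ref{ass} hold and let \eqref{model} be fundamental. Put $\Delta_n=n^{-1/8}\log n+\rho(k_n)^{1/3}$. Then, almost surely, for every $i\in\N$,
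\[
\|\hat V_i-C\|\to0\qquad\text{and}\qquad\|\hat D_i-\psi_i\hat V_i\|_\cals=O(\Delta_n).
\]
\end{theorem}

The proof does not use the dimension of $H$. In finite dimensions $\hat D_i\hat V_i^{-1}$ is therefore consistent for every fundamental process.

\subsection{Known approximation rate or norm bound}

Estimators $\hat\psi_i,\hat\pi_i$ will be called \emph{strongly consistent} if, with probability one, the following holds for every $i\in\N$. First,
\[
\|(\hat\psi_i-\psi_i)x\|\to0\quad\text{and}\quad\|(\hat\pi_i-\pi_i)x\|\to0\qquad\text{for all }x\in H.
\]
Second, the convergence is in operator norm if $\psi_1,\dots,\psi_i$ are compact, and in Hilbert--Schmidt norm if they are Hilbert--Schmidt. Either of two kinds of prior information leads to a valid choice of $\gamma_n$.

\begin{cor}\label{cor}
Let the conditions of Theorem \ref{th:basic} hold.
\begin{enumerate}
\item[(i)] If $\gamma_n\to0$ and $\Delta_n/\gamma_n\to0$, then Algorithm \ref{alg} is strongly consistent.
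\item[(ii)] Fix $i$ and a number $M>\|\psi_i\|$. Let $\gamma_n$ be the smallest $\gamma\in\{1,1/2,\dots,1/n\}$ with $\|\hat D_i(\hat V_i+\gamma I)^{-1}\|\le M$, or $1$ if there is none. Then, almost surely, $\hat\psi_ix\to\psi_ix$ for all $x\in H$.
\end{enumerate}
\end{cor}

\subsection{Unknown approximation rate}

Usually neither kind of information is available. The next theorem shows that one fixed sequence $\gamma_n$ works far beyond the invertible case.

\begin{theorem}\label{th:main}
Let Assumption \ref{ass} and one of the following conditions hold.
\begin{enumerate}
\item[(a)] $\|\pi_\ell\|=O(\sqrt\ell)$.
\item[(b)] The $\psi_\ell$, $\ell\ge1$, are compact, and $\|\pi_\ell\|=O(\ell^p)$ for some $p<\infty$.
\item[(c)] $\Psi=\phi\Psi_1$, where $\Psi_1$ is an invertible filter and $\phi$ a real polynomial without zeros in $\D$.
\end{enumerate}
Then \eqref{model} is fundamental, and Algorithm \ref{alg} with $\gamma_n=1/\log\log n$ is strongly consistent.
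\end{theorem}

Condition (a) contains all invertible processes, and (c) their ordinary and seasonal differences of any order. By Lemma \ref{lem:qa} below, (b) contains every functional ARMA process with compact operators whose autoregressive polynomial is invertible on $\overline\D$ and whose moving average polynomial is invertible on $\D$.

For comparison, Theorems 3.2 and 3.3 of \cite{ak} give convergence in probability, which is uniform in the Hilbert--Schmidt case. Besides invertibility and four moments, they impose conditions on the eigenvalues $\lambda_d>0$ of the covariance operator of $X_0$, on their gaps, and on the lower bound $\alpha_d$ of the spectral density of the first $d$ principal components. Unless $X$ is white noise, Assumption 3.1(iii) of that paper forces $\liminf_d\lambda_{d+1}/\alpha_d=0$. As $\alpha_d=O(\lambda_d)$, this excludes both $\lambda_d\asymp d^{-a}$ and $\lambda_d\asymp e^{-ad}$. It also implies that $C$ is injective. Indeed, if $Cy=0$ with $y\ne0$, then $\langle y,X_0\rangle-\sum_\ell\langle\pi_\ell^*y,X_{-\ell}\rangle=0$. Separating the first $d$ components from the others and comparing variances gives $\alpha_d=O(\lambda_{d+1})$. Thus every process covered by those theorems is covered by (a).

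\section{Limits of consistent estimation}\label{sec:lim}

Let $b\colon[1,\infty)\to[1,\infty)$ be nondecreasing, with $b(s)\ge s$ and with $b(s)/s^a$ nonincreasing for some $a$. Put
\[
\Lambda(s)=\int_1^s\frac{dt}{b(t)}.
\]
Three classes are considered. Each consists of fundamental processes satisfying Assumption \ref{ass}, so that all operators are identified. The constants may depend on the process.
\begin{itemize}
\item $\mathcal C_b$: the $\psi_\ell$, $\ell\ge1$, are compact, and $\|\pi_\ell\|\le\exp\{Kb(\log\ell)\}$ for some $K$ and all $\ell\ge3$.
\item $\mathcal D_\tau$: the $\psi_\ell$, $\ell\ge1$, are compact, $\Psi(z)$ is invertible for each $z\in\D$, and $\|\psi_\ell\|=O(\exp(-c\ell^\tau))$ for some $c>0$.
\item $\mathcal B_p$: $\|\pi_\ell\|=O(\ell^p)$, with no compactness required.
\end{itemize}
A class is \emph{estimable} if one sequence of estimators is strongly consistent for all its members. It is \emph{inestimable} if, whatever $x\ne0$ is chosen, there are no measurable maps $T_n\colon H^n\to H$ with $T_n(X_1,\dots,X_n)\to\psi_1x$ in probability for all its Gaussian members. No uniformity over the class is involved. Since $\pi_1=\psi_1$, inestimability concerns both operator sequences.

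\begin{theorem}\label{th:limits}
\begin{enumerate}
\item[(i)] If $\Lambda(\infty)=\infty$, then $\mathcal C_b$ is estimable by Algorithm \ref{alg} with $\gamma_n=1/\Lambda(\log n)$. If $\Lambda(\infty)<\infty$, it is inestimable, even if the $\psi_\ell$, $\ell\ge1$, are required to have rank at most one and to decay faster than every power of $\ell$.
\item[(ii)] If $\tau\ge1/2$, then $\mathcal D_\tau$ is estimable by Algorithm \ref{alg} with $\gamma_n=1/\log\log n$. If $0<\tau<1/2$, it is inestimable, even for operators of rank at most one.
\item[(iii)] If $p\le1/2$, then $\mathcal B_p$ is estimable. If $p>1$, it is inestimable, even for moving averages of order one.
\end{enumerate}
\end{theorem}

For example, growth of order $\ell^{K(\log\log\ell)^\delta}$ is admissible for compact operators exactly when $\delta\le1$. Part (iii) shows that compactness cannot be deleted from Theorem \ref{th:main}(b).

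The mechanism behind the negative results is as follows. Beyond the thresholds, fundamental representations can accumulate at representations that are not fundamental. Such a limit has a fundamental representation of its own, which again lies in the class. Coupling with directions of small variance makes its first operator arbitrarily large, and no estimator can settle on the correct value for both kinds of process.

\section{Conclusions}\label{sec:con}

Invertibility is not needed to estimate a functional linear filter, but identifiability alone is not enough. For compact operators, the dividing line is given by an integral test on the growth of the inverse filter, or by the exponent $1/2$ in the decay of the filter itself. For operators that are merely bounded, the range $1/2<p\le1$ in Theorem \ref{th:limits}(iii) is not settled here. The penalty $1/\log\log n$ is chosen for generality. No claim is made about its finite-sample merits, nor that it improves on the rates in \cite{kra} where those apply.

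\section{Proofs}\label{sec:proofs}

Positive constants $K$ and $c$ may change from line to line. For a power series $F$ with coefficients $F_\ell$, put $|F|_1=\sum\|F_\ell\|$ and $|F|_2^2=\sum\|F_\ell\|^2$. Young's inequality reads $|FG|_2\le|F|_2|G|_1$. With $Q=I-\sum_{\ell\le k}\beta_\ell z^\ell$, the expectation in \eqref{rho} is at most $\sigma^2|Q\Psi-I|_2^2$.

Let $\leb$ be normalized arc length on $\T$ and $P[\nu](z)=\int(1-|z|^2)|\zeta-z|^{-2}\nu(d\zeta)$. The following facts can be found in Chapters 7, 11 and 17 of Rudin \cite{rudin}.
\begin{enumerate}
\item[(F1)] A nonnegative harmonic function on $\D$ equals $P[\nu]$ for a finite measure $\nu\ge0$. Its radial limit is $\leb$-a.e.\ the density of the absolutely continuous part of $\nu$, and is infinite a.e.\ with respect to the singular part.
\item[(F2)] A bounded analytic $g$ is \emph{outer} if $\log|g|=P[\varphi\,d\leb]$ with $\varphi$ integrable. Every bounded real $\varphi$ arises in this way from a unique $g$ with $g(0)>0$. The polynomial multiples of an outer function are dense with respect to $|\cdot|_2$ (Beurling's theorem).
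\item[(F3)] If $\mu\ge0$ is singular, then $\exp\{-\int\frac{\zeta+z}{\zeta-z}\mu(d\zeta)\}$ is bounded and has modulus one a.e.\ on $\T$.
\end{enumerate}

\subsection{The estimator}

\begin{proof}[\bf Proof of Theorem \ref{th:basic}]
\emph{Sampling errors.} For $i\in\Z$, with $\psi_i=0$ if $i<0$, let
\[
A_i(n)=\max_{0\le s<t\le n}\Big\|\sum_{s<j\le t}\eps_j\otimes(X_{j+i}-\psi_i\eps_j)\Big\|_\cals.
\]
The summand equals $\sum_{\ell\ne i}\psi_\ell(\eps_j\otimes\eps_{j+i-\ell})$. For $h\ne0$, the $\eps_j\otimes\eps_{j+h}$ are martingale differences in the Hilbert--Schmidt class with second moment $\sigma^4$. The inequalities of Doob and Minkowski give $\E A_i(n)^2\le Kn$, uniformly in $i$. Markov's inequality, the Borel--Cantelli lemma along powers of two, and monotonicity in $n$ then yield, almost surely,
\begin{equation}\label{samp}
A_i(n)=O(\sqrt n\log n),\qquad\sum_{h=1}^{k_n}A_{-h}(n)^2=O(n^{5/4}\log^2n).
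\end{equation}

\emph{Approximation errors.} For $m\in\N$, take the least $k$ with $\rho(k)<8^{-m}$. Choose coefficients admissible in \eqref{rho} for which the stationary sequence $r_j^{(m)}=X_j-\sum_\ell\beta_\ell X_{j-\ell}-\eps_j$ has second moment below $8^{-m}$. By the maximal ergodic inequality,
\[
\Pr\Big(\sup_n\frac1n\sum_{j=1}^n\|r_j^{(m)}\|^2>4^{-m}\Big)\le2^{-m},
\]
so almost surely only finitely many of these events occur. For large $n$, let $m_n$ be the largest $m\le n$ with $\rho(k_n)<8^{-m}$. Then $m_n\to\infty$ and $2^{-m_n}\le2\rho(k_n)^{1/3}+2^{-n}$. With $r=r^{(m_n)}$ it follows that, almost surely,
\begin{equation}\label{appr}
X_j=BZ_j+\eps_j+r_j,\qquad\|B\|\le n^{1/8},\qquad\frac1n\sum_{j=1}^n\|r_j\|^2=O(\Delta_n^2).
\end{equation}

\emph{Residuals.} For a sequence $(Y_j\colon k<j\le n)$, let $[Y]$ be the operator $(c_j)\mapsto n^{-1/2}\sum_jc_jY_j$ on $\mathbb R^{n-k}$. Then $n^{-1}\sum Y_j\otimes Y_j'=[Y'][Y]^*$ and $\|[Y]\|_\cals^2=n^{-1}\sum\|Y_j\|^2$. With $a=n^{-1/2}$, one has $[\hat\eps]=[X]R$, where
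\[
R=I-[Z]^*([Z][Z]^*+aI)^{-1}[Z]=a([Z]^*[Z]+aI)^{-1}
\]
is a contraction. By \eqref{appr},
\[
\delta:=[\hat\eps]-[\eps]=[r]R+B[Z]R-[\eps][Z]^*([Z][Z]^*+aI)^{-1}[Z].
\]
The singular value decomposition of $[Z]$ shows that $\|[Z]R\|\le a^{1/2}$ and $\|([Z][Z]^*+aI)^{-1}[Z]\|\le a^{-1/2}$. By \eqref{samp}, $\|[\eps][Z]^*\|=O(n^{-3/8}\log n)$. Hence $\|\delta\|=O(\Delta_n)$ almost surely. The ergodic theorem shows that $\|[\eps]\|_\cals$ and $\|[\hat\eps]\|_\cals\le\|[X]\|_\cals$ stay bounded.

Now restrict all sequences to $k<j\le n-i$, which increases none of these norms, and put $X^+_j=X_{j+i}$. Then
\[
\hat D_i-\psi_i\hat V_i=([X^+]-\psi_i[\eps])[\eps]^*-\psi_i\delta[\eps]^*+([X^+]-\psi_i[\hat\eps])\delta^*.
\]
In Hilbert--Schmidt norm, the first term is at most $A_i(n)/n$ and the others are $O(\|\delta\|)$. Finally $\|\hat V_i-[\eps][\eps]^*\|=O(\|\delta\|)\to0$, and $[\eps][\eps]^*\to C$ by the strong law of large numbers.
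\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
(i) With the self-adjoint contractions $S_n=\gamma_n(\hat V_i+\gamma_nI)^{-1}$,
\[
\hat\psi_i-\psi_i=\gamma_n^{-1}(\hat D_i-\psi_i\hat V_i)S_n-\psi_iS_n.
\]
The first term tends to zero in Hilbert--Schmidt norm. Since $\|S_nC\|\le\gamma_n+\|\hat V_i-C\|\to0$ and $C$ has dense range, $S_nx\to0$ for all $x$. Consequently $\|S_n\psi_i^*\|\to0$ if $\psi_i$ is compact, and $\|S_n\psi_i^*\|_\cals\to0$ if it is Hilbert--Schmidt. The $\hat\psi_i$ remain bounded, so each mode of convergence passes to $\hat\pi_i$ through \eqref{rec}.

(ii) For fixed $\gamma$, $\hat D_i(\hat V_i+\gamma I)^{-1}$ converges in norm to $\psi_iC(C+\gamma I)^{-1}$, whose norm is below $M$. Thus $\gamma_n\to0$, and $\|\hat\psi_i\|\le M$ eventually. From $\hat\psi_i(\hat V_i+\gamma_nI)=\hat D_i\to\psi_iC$ follows $\hat\psi_iC\to\psi_iC$. Boundedness extends the convergence from the range of $C$ to $H$.
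\end{proof}

\subsection{Approximate inverses}

For weights with $w_0=1\le w_\ell$ and $w_{j+\ell}\le w_jw_\ell$, let $\mathcal A_w$ be the Banach algebra of series with $\|F\|_w=\sum w_\ell\|F_\ell\|<\infty$. Scalar series are identified with multiples of $I$ and have real coefficients. For $w_\ell=1+\ell$, write $\mathcal A$.

\begin{lemma}\label{lem:det}
Let $\Psi\in\mathcal A_w$ with $\psi_0=I$ and $\psi_\ell$ compact for $\ell\ge1$. There are $N\in\mathcal A_w$, a scalar $f\in\mathcal A_w$ with $f(0)=1$, and $d\in\N$ such that $N\Psi=fI$ and $|f(z)|^{-1}\le K\|\Psi(z)^{-1}\|^d$ at every $z\in\D$ where $\Psi(z)$ is invertible.
\end{lemma}

\begin{proof}[\bf Proof]
By compactness and dominated convergence, there is an orthogonal projection $\Pi$ of finite rank $d\ge1$ with $\|(\Psi-I)(I-\Pi)\|_w<1$. So $U=I+(\Psi-I)(I-\Pi)$ is invertible in $\mathcal A_w$, and $U^{-1}\Psi=I+U^{-1}(\Psi-I)\Pi$. Relative to $\Pi H\oplus(I-\Pi)H$, write
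\[
U^{-1}\Psi=\begin{pmatrix}A&0\\G&I\end{pmatrix},\qquad f=\det A,\qquad
N=\begin{pmatrix}\operatorname{adj}A&0\\-G\operatorname{adj}A&fI\end{pmatrix}U^{-1}.
\]
Then $N\Psi=fI$. If $\Psi(z)$ is invertible, $A(z)^{-1}$ is the upper left block of $\Psi(z)^{-1}U(z)$, and $|f(z)|^{-1}\le\|A(z)^{-1}\|^d$.
\end{proof}

The next lemma is the central step. It converts a growth bound into an approximation rate whose form does not depend on the process.

\begin{lemma}\label{lem:key}
Let Assumption \ref{ass} hold, and let $N\Psi=fI$ with $N,f\in\mathcal A$, $f$ scalar and $f(0)=1$. Suppose that $\log(1/|f(z)|)\le Kb(s)$ whenever $s\ge1$ and $|z|\le1-e^{-s}$. Then $\rho(k)=O(\exp\{-c\Lambda(\log k)\})$ for some $c>0$.
\end{lemma}

\begin{proof}[\bf Proof]
Choose $L\ge1$ with $|f|,|f'|\le L$ on $\overline\D$, and put $v=\log(L/|f|)\colon\overline\D\to[0,\infty]$. By (F1), $v=P[\nu]$ in $\D$, where $d\nu=v\,d\leb+d\nu_0$ and the singular part $\nu_0$ is carried by $\{v=\infty\}$. Here and below, level sets are subsets of $\T$. Define
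\[
J(s)=\nu_0(\T)+\int(v-s)^+d\leb,\qquad s\ge1.
\]
This function is Lipschitz, with $J'(s)=-\leb(v>s)$ almost everywhere.

Divide $\T$ into arcs of equal length $t\in[e^{-s}/4,e^{-s}/2]$. On such an arc $\Gamma$, with midpoint $\zeta$, the Poisson kernel of the point $(1-t)\zeta$ is at least $4/(9t)$. Therefore
\[
\nu(\Gamma)\le Kt\,v((1-t)\zeta)\le Kb(s+2)\,\leb(\Gamma)\le Kb(s)\,\leb(\Gamma).
\]
If $\Gamma$ meets $\{v\ge s+1\}$, then $|f|\le Le^{-s-1}+Lt<Le^{-s}$ on $\Gamma$, so that $\Gamma\subset\{v>s\}$. Summing over these arcs gives
\[
J(s)\le\nu(v\ge s+1)+\leb(v>s)\le Kb(s)\,\leb(v>s)=-Kb(s)J'(s)
\]
for almost all $s$. Integration yields
\begin{equation}\label{J}
J(s)\le J(1)e^{-c\Lambda(s)}.
\end{equation}

Let $g$ be the outer function with $g(0)>0$ and $\log|g|=\min(v,s)-\log L+J(s)$ on $\T$. Its coefficients are real because $v(\bar\zeta)=v(\zeta)$. Since $\int\min(v,s)\,d\leb+J(s)=\nu(\T)=v(0)=\log L$, one has $g(0)=1$. Moreover $|gf|\le e^{J(s)}$ on $\T$, and Parseval's identity gives
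\[
|gf-1|_2^2=|gf|_2^2-1\le e^{2J(s)}-1\le KJ(s).
\]
On $\T$, the function $\min(v,s)=\log\{L/\max(|f|,Le^{-s})\}$ has Lipschitz constant at most $e^s$. By Parseval's identity again, $|(\log g)'|_2\le\sqrt2e^s$. As $|g|\le Ke^s$, it follows that $|g'|_2\le Ke^{2s}$. By Young's inequality, $Q=gN$ then satisfies
\[
Q_0=I,\qquad Q\Psi=gfI,\qquad\sum_\ell(1+\ell)^2\|Q_\ell\|^2\le Ke^{4s}.
\]
Take $s=(\log k)/5$. For large $k$, the truncation of $Q$ at degree $k$ is admissible in \eqref{rho}, and the squared $|\cdot|_2$-norm of the omitted part is at most $1/k$. Hence $\rho(k)\le K(J(s)+1/k)$. Because $b(t)\ge t$, one has $\Lambda(s)\ge\Lambda(\log k)-\log5$ and $\Lambda(\log k)\le\log\log k$. The claim follows from \eqref{J}.
\end{proof}

The growth condition on $\pi_\ell$ in the definition of $\mathcal C_b$ is equivalent to invertibility of $\Psi(z)$ on $\D$ together with
\begin{equation}\label{res}
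\log\|\Psi(z)^{-1}\|\le Kb(s)\qquad\text{for }|z|\le1-e^{-s},\ s\ge1.
\end{equation}
To obtain \eqref{res}, split $\sum_\ell\|\pi_\ell\|\exp(-\ell e^{-s})$ at $\ell=e^{2s}$. The first part is at most $K\exp\{2s+Kb(2s)\}$. The second is at most $\sum_{\ell\ge3}\exp\{Kb(\log\ell)-\sqrt\ell\}<\infty$. The converse is Cauchy's estimate on $|z|=1-1/\ell$.

\begin{proof}[\bf Proof of Theorem \ref{th:main}]
By Corollary \ref{cor}(i), it suffices to show that $\rho(k)=O((\log k)^{-c})$.

(a) Let $a_0=I$ and $a_\ell=-\pi_\ell$. With $m=\lfloor k^{1/3}\rfloor$, put $\chi_\ell=(1-\log(1+\ell)/\log m)^+$ and $Q=\sum_{\ell<m}\chi_\ell a_\ell z^\ell$. Since $|Q|_2^2=O(m^2)$, this is admissible in \eqref{rho} for large $k$. For $r\ge1$ one has $\sum_{\ell+j=r}a_\ell\psi_j=0$, so the coefficient of $z^r$ in $Q\Psi$ is $\sum_{\ell+j=r}(\chi_\ell-\chi_{\ell+j})a_\ell\psi_j$. The difference $\chi_\ell-\chi_{\ell+j}$ lies between $0$ and $j/((1+\ell)\log m)$ and vanishes for $\ell\ge m$. Young's inequality gives
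\[
|Q\Psi-I|_2^2\le\frac{(\sum_jj\|\psi_j\|)^2}{\log^2m}\sum_{\ell<m}\frac{\|a_\ell\|^2}{(1+\ell)^2}=O\Big(\frac1{\log k}\Big).
\]

(b) Apply \eqref{res} and Lemmas \ref{lem:det} and \ref{lem:key} with $b(s)=s$, for which $\Lambda(s)=\log s$.

(c) The series $N=\Psi_1^{-1}$ lies in $\mathcal A$ because $N'=-N\Psi_1'N$. Also $|\phi(z)|\ge(1-|z|)^{\deg\phi}$. So Lemma \ref{lem:key} applies with $f=\phi$ and $b(s)=s$.
\end{proof}

\begin{lemma}\label{lem:qa}
If a filter has compact $\psi_\ell$, $\ell\ge1$, with $\|\psi_\ell\|=O(e^{-c\sqrt\ell})$, and $\Psi(z)$ is invertible for all $z\in\D$, then $\|\pi_\ell\|=O(\ell^p)$ for some $p$.
\end{lemma}

\begin{proof}[\bf Proof]
Apply Lemma \ref{lem:det} with $w_\ell=e^{c\sqrt\ell/2}$. The resulting $f$ is infinitely differentiable on $\overline\D$ and has no zero in $\D$. A classical argument (compare \cite{carleson}) shows that it has no zero of infinite order on $\T$. At such a zero $\zeta$, all sums $\sum_\ell f_\ell\zeta^\ell\ell^m$, $m\ge0$, would vanish. The function $y\mapsto\sum_\ell f_\ell\zeta^\ell\cos(y\sqrt\ell)$, analytic for $|\operatorname{Im}y|<c/2$, would then be identically zero. But its average over $[0,T]$ tends to $f_0=1$ as $T\to\infty$.

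By Taylor's formula, each $\zeta\in\T$ thus has a neighborhood in $\overline\D$ on which $|f(z)|\ge c|z-\zeta|^m$ for some $m\ge0$. Compactness gives $|f(z)|\ge c(1-|z|)^p$ on $\D$. Now apply Cauchy's estimate to $\Psi^{-1}=N/f$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:limits}, positive parts]
In (i), \eqref{res} and Lemmas \ref{lem:det} and \ref{lem:key} give $\Delta_n=O(\exp\{-c\Lambda(\log n)\})$, since $\Lambda(\log k_n)\ge\Lambda(\log n)-\log5$ for large $n$. If $\Lambda(\infty)=\infty$, Corollary \ref{cor}(i) applies. Part (ii) follows from Lemma \ref{lem:qa} and Theorem \ref{th:main}(b), and part (iii) from Theorem \ref{th:main}(a).
\end{proof}

\subsection{Nonexistence of consistent estimators}

Fix $x\ne0$ and a decomposition $H=H'\oplus H_0$ with $x\in H'$ and $\dim H'=\infty$. Choose an injective covariance operator $\Sigma$ on $H'$ with $x\notin\Sigma^{1/2}H'$. This is possible after a rotation, because a compact operator on $H'$ is not onto. Let the $Y_j$ be independent with law $N(0,\Sigma)$, and let $\mathcal G$ be the closure of $\{\langle u,\cdot\rangle\colon u\in H'\}$ in $L^2(N(0,\Sigma))$. The map $u\mapsto\langle u,x\rangle$ is unbounded for the norm $\|\Sigma^{1/2}u\|$. Hence
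\begin{equation}\label{dense}
\{\langle u,\cdot\rangle\colon|\langle u,x\rangle|\ge M\}\text{ is dense in }\mathcal G\text{ for every }M.
\end{equation}

The following ingredients will be specified later: a vector $e\in H_0$, an i.i.d.\ centered Gaussian sequence $\xi$ in $H_0$ independent of $Y$, a compact metric space $\mathcal K$, and filters $\Phi_\kappa,\Phi_\kappa^\circ$ on $H_0$ for $\kappa\in\mathcal K$. They are to satisfy
\begin{equation}\label{wold}
\Phi_\kappa*\xi=\Phi_\kappa^\circ*\xi^\kappa,
\end{equation}
where the right-hand side is a fundamental representation obeying Assumption \ref{ass} in $H_0$. For $(\kappa,\eta)\in\mathcal K\times\mathcal G$ and $u\in H'$, define
\[
X^{\kappa,\eta}=Y+\Phi_\kappa*(\xi+\eta(Y)e),\qquad
\Psi_{\kappa,u}=(I\oplus\Phi_\kappa^\circ)+u\otimes(\Phi_\kappa-\Phi_\kappa^\circ)e.
\]
The filter $\Psi_{\kappa,u}$ is block triangular, with inverse
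\begin{equation}\label{inv}
\Psi_{\kappa,u}^{-1}=\big(I\oplus(\Phi_\kappa^\circ)^{-1}\big)-u\otimes(\Phi_\kappa^\circ)^{-1}(\Phi_\kappa-\Phi_\kappa^\circ)e.
\end{equation}
Let $y_\kappa\in H_0$ be the coefficient of $z$ in $(\Phi_\kappa-\Phi_\kappa^\circ)e$.

\begin{lemma}\label{lem:baire}
Suppose that
\begin{enumerate}
\item[(1)] for each $n$, the law of $(X^{\kappa,\eta}_1,\dots,X^{\kappa,\eta}_n)$ is continuous in $(\kappa,\eta)$ in total variation;
\item[(2)] $\Phi_\kappa^\circ=\Phi_\kappa$ on a dense $G_\delta$ subset $\mathcal O$ of $\mathcal K$;
\item[(3)] $y_\kappa\ne0$ on a dense subset of $\mathcal K$.
\end{enumerate}
Then no estimator of $\psi_1x$ is consistent in probability for all fundamental Gaussian processes that satisfy Assumption \ref{ass} and have one of the filters $\Psi_{\kappa,u}$.
\end{lemma}

\begin{proof}[\bf Proof]
Suppose either that $\eta=\langle u,\cdot\rangle$, or that $\kappa\in\mathcal O$, in which case $u=0$ may be used for any $\eta$. By \eqref{wold},
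\[
X^{\kappa,\eta}=\Psi_{\kappa,u}*\eps,\qquad\eps_j=Y_j+\xi_j^\kappa+\eta(Y_j)e.
\]
The $\eps_j$ are i.i.d.\ Gaussian. Their covariance is injective, because $Y_j$ and $\xi^\kappa_j$ are independent with injective covariances on $H'$ and $H_0$. The closed span of the coordinates of $X^{\kappa,\eta}$ up to time $0$ contains those of $Y$, hence $\eta(Y)$, hence those of $\Phi_\kappa*\xi$, and hence those of $\xi^\kappa$. So the representation is fundamental, and $\psi_1x=\langle u,x\rangle y_\kappa$.

Assume that $T_n$ is consistent, and let $p_n(\kappa,\eta)$ be the probability of $\|T_n\|\ge1$ under $X^{\kappa,\eta}$. By (1), the sets
\[
F_m=\{(\kappa,\eta)\colon p_n(\kappa,\eta)\le1/2\text{ for all }n\ge m\}
\]
are closed. They cover $\mathcal O\times\mathcal G$, where $\psi_1x=0$. By (2) and Baire's theorem, some $F_m$ has an interior point. By (3) and \eqref{dense}, this $F_m$ contains a pair $(\kappa,\langle u,\cdot\rangle)$ with $\|\langle u,x\rangle y_\kappa\|\ge2$. At that pair consistency forces $p_n\to1$, a contradiction.
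\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:limits}, negative parts of (i) and (ii)]
Let $H_0=\mathbb Re$ with a unit vector $e\perp x$, and let the $\xi_j$ be standard normal. The filters on $H_0$ are then scalar, and all coefficients of $\Psi_{\kappa,u}-I$ have rank at most one.

\emph{Step 1: a singular measure.} In case (i), choose $j_0$ such that $b(j)\le2b(j-1)$ for $j>j_0$, and put $D=\{j>j_0\colon\lfloor\log_2b(j)\rfloor>\lfloor\log_2b(j-1)\rfloor\}$. Then $2^{\#(D\cap[1,j])}\asymp b(j)$. Let $\vartheta\in[0,1]$ have binary digits equal to zero on $D$ and independent fair digits elsewhere. Let $\mu$ be the law of $\exp(\pm\mathrm i\vartheta)$ with an independent fair sign, and let $E$ be its support.

The first $j$ digits take $\asymp2^j/b(j)$ equally likely values, each of which confines $\vartheta$ to a closed dyadic interval of length $2^{-j}$. Thus $\leb(E)=0$. Every arc of length $2^{-j}$ has mass at most $K2^{-j}b(j)$, and every point of $E$ lies in such an arc of mass at least $c2^{-j}b(j)$. With $r_j=1-2^{-j}$ and $d(z)=\operatorname{dist}(z,E)$, it follows for $z\in\D$ that
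\begin{equation}\label{pois}
P[\mu](z)\le Kb(j)\ \text{ if }|z|\le r_j,\qquad P[\mu](r_jz)\ge cb(j)\ \text{ if }d(z)\le2^{-j}.
\end{equation}
For the first bound it suffices to take $|z|=r_j$, where the kernel is at most $K2^j/(1+m^2)$ on the $m$th arc away from $z/|z|$. For the second, the kernel is at least $2^j/9$ on an arc of the above kind containing a point of $E$ nearest to $z$. Since $\sum_j1/b(j)<\infty$, there are summable $\epsilon_j>0$ with $\epsilon_jb(j)\to\infty$.

In case (ii), let $\mu$ be the unit mass at $1$, $E=\{1\}$ and $\epsilon_j=2^{-j(1-2\tau)}$. Now $P[\mu](r_jz)\ge2^j/9$ if $d(z)\le2^{-j}$.

\emph{Step 2: the filters.} In both cases, put $h(z)=\int2z(\zeta-z)^{-1}\mu(d\zeta)$. This function has real coefficients, $h(0)=0$, $h'(0)>0$ and $1+\operatorname{Re}h=P[\mu]$. Let $\kappa_0$ place mass $\epsilon_j$ at $r_j$ for each $j\ge1$. For a measure $\kappa\ge0$ on $[0,1]$ of mass at most one, define
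\[
\Phi_\kappa(z)=\exp\Big\{-\int h(rz)\,(\kappa_0+\kappa)(dr)\Big\}.
\]
All bounds in this step are uniform in $\kappa$. One has $|\Phi_\kappa(z)|\le K\exp\{-\sum_j\epsilon_jP[\mu](r_jz)\}$. Writing $d=d(z)$, Step 1 therefore gives
\begin{equation}\label{flat}
|\Phi_\kappa(z)|\le K_md^m\text{ for every }m\text{ in case (i)},\qquad
|\Phi_\kappa(z)|\le K\exp(-cd^{-2\tau})\text{ in case (ii)}.
\end{equation}
For $z\in\D$, $\zeta\in E$ and $r\in[0,1]$, one has $|\zeta-rz|\ge|\zeta-z|/2\ge d/2$. So the exponent of $\Phi_\kappa$ extends analytically to the closed disc of radius $d/4$ about $z$, where its derivative is bounded by $Kd^{-2}$. Cauchy's estimate with radius $\min(md^2,d/4)$ yields
\[
|\Phi_\kappa^{(m)}(z)|\le K^m\max(d^{-2},m/d)^m\,|\Phi_\kappa(z)|,\qquad m\in\N.
\]

In case (i), \eqref{flat} shows that every derivative is bounded on $\D$, so the coefficients of $\Phi_\kappa$ decay faster than every power. In addition, \eqref{pois} gives $\log(1/|\Phi_\kappa(z)|)\le Kb(s)$ for $|z|\le1-e^{-s}$.

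In case (ii), maximizing over $d$ and using $2\tau<1$ gives $|\Phi_\kappa^{(m)}|\le(Km^{1/\tau})^m$. The $\ell$th coefficient is thus at most $(2Km^{1/\tau}/\ell)^m$ in modulus for $m\le\ell/2$. The choice $m=\lfloor c\ell^\tau\rfloor$ with small $c$ bounds it by $K\exp(-c\ell^\tau)$.

\emph{Step 3: the fundamental representation.} Let $\mathcal K$ be the set of probability measures on $[0,1]$ with the weak topology. Let $\Phi_\kappa^\circ$ be the filter belonging to the restriction of $\kappa$ to $[0,1)$. For $r<1$, the function $P[\mu](r\,\cdot)$ is the Poisson integral of a probability density. By Tonelli's theorem, $\Phi_\kappa^\circ$ is outer. Furthermore,
\[
\Phi_\kappa=\Phi_\kappa^\circ\exp\{-\kappa(\{1\})h\},
\]
and by (F3) the last factor is bounded with constant modulus a.e.\ on $\T$. Applied to $\xi$, this factor produces a Gaussian sequence $\xi^\kappa$ with constant spectral density, which is therefore i.i.d. This proves \eqref{wold}, and its right-hand side is fundamental by (F2). By Step 2, \eqref{inv} and \eqref{res}, the processes in Lemma \ref{lem:baire} belong to the asserted subclasses of $\mathcal C_b$ and $\mathcal D_\tau$.

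\emph{Step 4: conditions (1)--(3).} The map $\kappa\mapsto\kappa(\{1\})$ is upper semicontinuous, so its zero set is a $G_\delta$. Both this set and its complement are dense. Since $y_\kappa=-\kappa(\{1\})h'(0)e$, conditions (2) and (3) hold.

Weak convergence of $\kappa$ implies pointwise convergence of $\Phi_\kappa$ on $\D$, and hence convergence in $|\cdot|_1$ by the uniform bounds of Step 2. Given the whole sequence $Y$, the vector $(\langle X_j^{\kappa,\eta},e\rangle\colon1\le j\le n)$ is Gaussian. Its covariance matrix is nonsingular and continuous in $\kappa$, and its mean is continuous in $(\kappa,\eta)$ in mean square. Along a convergent sequence of parameters, the total variation distance between the conditional laws thus tends to zero in probability. The law of $Y$ is fixed, so taking expectations proves (1). Lemma \ref{lem:baire} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{th:limits}, negative part of (iii)]
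Let $H_0$ have an orthonormal basis $(e_m\colon m\in\N)$, and put $e=e_2$ and $q=p/2>1/2$. Let $\xi_j=\sum_mm^{-q}\xi_{j,m}e_m$ with independent standard normal $\xi_{j,m}$. Take $\mathcal K=[0,q]^\N$ with the product topology. For $\kappa\in\mathcal K$, set
\[
t_m=(1+1/m)^{\kappa_m},\qquad\theta e_1=0,\qquad\theta e_{m+1}=(1+1/m)^qt_me_m,\qquad\Phi_\kappa=I-\theta z.
\]
Telescoping gives $\|\theta^\ell\|\le(\ell+1)^p$. The rescaled coordinates of $\Phi_\kappa*\xi$ are
\[
U_{j,m}=m^q\langle(\Phi_\kappa*\xi)_j,e_m\rangle=\xi_{j,m}-t_m\xi_{j-1,m+1},
\]
and distinct diagonals $j+m=\mathrm{const}$ are independent.

Let $\xi'_{j,m}$ be the error in linearly predicting $U_{j,m}$ from all coordinates at earlier times, and let $v_m\in[1,1+t_m^2]$ be its variance. These errors are independent. Only $U_{j-i,m+i}$, $i\ge1$, enter the prediction, and $U_{j,m}$ is uncorrelated with those for which $i\ge2$. Hence
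\[
U_{j,m}=\xi'_{j,m}-(t_m/v_{m+1})\,\xi'_{j-1,m+1}.
\]
This is \eqref{wold}, with $\xi^\kappa_j=\sum_mm^{-q}\xi'_{j,m}e_m$ and $\Phi_\kappa^\circ=I-\theta^\circ z$, where $\theta^\circ e_m=\theta e_m/v_m$. Since $\|(\theta^\circ)^\ell\|\le(\ell+1)^p$, formula \eqref{inv} shows that $\Psi_{\kappa,u}$ is a filter of degree one with $\|\pi_\ell\|=O(\ell^p)$.

A variable $\sum_{i\ge1}c_{m+i}\xi_{j-i,m+i}$ is orthogonal to all $U_{j-i,m+i}$, $i\ge1$, exactly when $c_i=t_ic_{i+1}$ for $i>m$. A nonzero square-summable solution exists if and only if
\[
S(\kappa)=\sum_{i\ge1}(t_1\cdots t_i)^{-2}<\infty,
\]
and it then has $c_{m+1}\ne0$. So $\xi_{j-1,m+1}$ lies in the closed span of these $U_{j-i,m+i}$ if and only if $S(\kappa)=\infty$. Consequently all $v_m$ equal one if $S(\kappa)=\infty$, and all exceed one otherwise. The set $\{S=\infty\}$ is a $G_\delta$, by lower semicontinuity, and contains the sequences that are eventually $0$. Its complement contains those that are eventually $q$. Both sets are dense, and $y_\kappa=-(1-1/v_2)\theta e_2$. This proves (2) and (3).

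For (1), condition on $Y$. The variables $m^q\langle X_j^{\kappa,\eta},e_m\rangle$, $1\le j\le n$, split along the diagonals into independent Gaussian vectors of dimension at most $n$. Their covariance matrices have nonzero entries $1+t_m^2$ and $-t_m$ and determinant at least one. The eigenvalues therefore lie in a compact subset of $(0,\infty)$ depending only on $n$ and $q$. The means vanish for $m>2$ and are continuous in $(\kappa,\eta)$ in mean square. For two parameter values, the Kullback--Leibler divergence between the conditional laws is thus at most a constant, depending on $n$ and $q$, times
\[
\sum_m(t_m-\tilde t_m)^2+\|\text{difference of the mean vectors}\|^2.
\]
Since $|t_m-\tilde t_m|\le K|\kappa_m-\tilde\kappa_m|/m$, this tends to zero in probability as the parameters converge. Pinsker's inequality and integration over $Y$ give (1), and Lemma \ref{lem:baire} applies.
\end{proof}

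\begin{thebibliography}{99}
\bibitem{ak} A.~Aue and J.~Klepsch. Estimating functional time series by moving average model fitting. arXiv:1701.00770, 2017.
\bibitem{bak} A.B.~Bakushinskii. Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion. \emph{USSR Computational Mathematics and Mathematical Physics}, 24:181--182, 1984.
\bibitem{bbc} R.~Berman, L.~Brown and W.~Cohn. Moduli of continuity and generalized BCH sets. \emph{Rocky Mountain Journal of Mathematics}, 17:315--338, 1987.
\bibitem{bosq} D.~Bosq. \emph{Linear Processes in Function Spaces}. Springer, New York, 2000.
\bibitem{cp} A.~Caponera and V.M.~Panaretos. On the rate of convergence for the autocorrelation operator in functional autoregression. arXiv:2202.09287, 2022.
\bibitem{carleson} L.~Carleson. Sets of uniqueness for functions regular in the unit circle. \emph{Acta Mathematica}, 87:325--345, 1952.
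\bibitem{durbin} J.~Durbin. The fitting of time-series models. \emph{Review of the International Statistical Institute}, 28:233--244, 1960.
\bibitem{hkid} S.~H\"ormann and \L.~Kidzi\'nski. A note on estimation in Hilbertian linear models. \emph{Scandinavian Journal of Statistics}, 42:43--62, 2015.
\bibitem{hk} L.~Horv\'ath and P.~Kokoszka. \emph{Inference for Functional Data with Applications}. Springer, New York, 2012.
\bibitem{kk} J.~Klepsch and C.~Kl\"uppelberg. An Innovations Algorithm for the prediction of functional linear processes. arXiv:1607.05874, 2016.
\bibitem{kuenzer} T.~Kuenzer. Estimation of functional ARMA models. \emph{Bernoulli}, 30:117--142, 2024.
\bibitem{kra} S.~K\"uhnert, G.~Rice and A.~Aue. Estimating invertible processes in Hilbert spaces, with applications to functional ARMA processes. arXiv:2407.12221, 2024.
\bibitem{ls} L.~Le Cam and L.~Schwartz. A necessary and sufficient condition for the existence of consistent estimates. \emph{The Annals of Mathematical Statistics}, 31:140--150, 1960.
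\bibitem{mr} A.~Mas and A.~Roche. Minimax prediction in the functional autoregressive model. arXiv:2607.04823, 2026.
\bibitem{poskitt} D.S.~Poskitt. Autoregressive approximation in nonstandard situations: the fractionally integrated and non-invertible cases. \emph{Annals of the Institute of Statistical Mathematics}, 59:697--725, 2007.
\bibitem{rudin} W.~Rudin. \emph{Real and Complex Analysis (3rd ed.)}. McGraw-Hill, New York, 1987.
\bibitem{shapiro} H.S.~Shapiro. Weakly invertible elements in certain function spaces, and generators in $\ell_1$. \emph{Michigan Mathematical Journal}, 11:161--165, 1964.
\bibitem{nf} B.~Sz.-Nagy and C.~Foia\c{s}. \emph{Harmonic Analysis of Operators on Hilbert Space}. North-Holland, Amsterdam, 1970.
\end{thebibliography}
\end{document}
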